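# The Price of Time Consistency in Bayesian Risk Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian risk Markov decision process (BR-MDP) applies a risk functional to the posterior at every stage. Because the posterior learns, this nested objective is expected to be less conservative than the cost of the worst candidate model. We determine how long it takes for this to become true. With $N$ models and bounded one-step likelihood ratios, the nested risk can exceed the expected cost under every model by a constant per stage up to a horizon of roughly $N^{\lambda}$, and no longer. We identify the exact exponent $\lambda$ for every law-invariant coherent risk functional. It is positive unless the functional is the mean. For conditional value-at-risk (CVaR) at level $\alpha$, it has a closed form and exceeds $\alpha/(1-\alpha)$. In contrast, a horizon of order $\log N$ suffices when the disturbances are i.i.d. and $\alpha\le 0.41$. We illustrate the results with a betting problem, where the optimal BR-MDP policy is dominated under every model, and a seasonal demand problem, where the required horizon is exponential in the number of parameters.

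## 1 Introduction

A Markov decision process (MDP) estimated from data is known only up to a set of candidate models. A cautious planner can evaluate each policy under the worst of them. This ignores how plausible the models are and how future observations will change their plausibility.

Lin, Ren and Zhou [1] introduced BR-MDP as a time-consistent alternative. At each stage it applies a risk functional to the current posterior, and it updates that posterior inside the recursion. In their experiments it is much less conservative than a baseline that fixes one adversarial parameter for the whole horizon. The natural explanation is learning: once the posterior concentrates, the risk functional has little left to act on.

This explanation has a gap. A nested coherent risk is an expectation under an adversarial law, which draws a new parameter at every stage from a reweighted posterior. The resulting data follow none of the candidate models, so Bayesian consistency does not apply. We therefore ask: how long must the horizon be before the nested risk is guaranteed to be, per stage, essentially no larger than the cost of the worst model?

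The answer is polynomial in the number of models $N$, although a risk-neutral Bayesian has only $\log N$ nats to learn. If one-step likelihood ratios are at most $\Lambda$, the exact exponent for CVaR is

$$
\lambda=\frac{z\log z-z+1}{\alpha\Lambda\log\Lambda-z\log z},\qquad z=1-\alpha+\alpha\Lambda . \tag{1}
$$

At $\alpha=0.95$ this exceeds $19$, however close $\Lambda$ is to one. The reason is that the adversary can restore uncertainty that has already been resolved. Reweighting the currently plausible models biases the data, and biased data revive discarded models.

We make three contributions. First, we prove upper and lower bounds with the same exponent for every law-invariant coherent risk functional. Second, we show that the effect leads to dominated decisions and also occurs in small MDPs. Third, these lower bounds let the disturbance law depend on the state, and we prove that this matters: in the i.i.d. setting of [1], a logarithmic horizon suffices for $\alpha\le0.41$.

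## 2 Related Literature

BR-MDP is a risk-averse version of the Bayes-adaptive MDP [2]. Lin and Zhou [3] give an algorithm for its infinite-horizon form. Wang and Zhou [4, 5] treat unknown transition kernels and obtain convergence, asymptotic normality and regret bounds, with the posterior held fixed within each Bellman equation. Closest to us, Ma, Chen and Xu [6] keep the posterior in the state and prove convergence as data from the true model accumulate. These results do not quantify learning along the adversarial paths that define the objective.

Nesting corresponds to a rectangular set of measures [7, 8], and rectangularity is known to add conservatism [9]. Iancu, Petrik and Subramanian [10] compare nested and static risk through multiplicative factors, and Benyamine et al. [11] show that very few static epistemic risk functionals admit dynamic programming. In our setting, Bayes' rule ties the successive ambiguity sets together, and this limits the added conservatism. Beliefs can cycle under misspecification [12], and Frick, Iijima and Ishii [13] study their convergence by martingale methods. Here the risk functional itself creates the misspecification.

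Several tools are borrowed. Bounding cumulative information by entropy is standard [14]. The main lower bound uses Kelly betting [15] and rounding at a vertex of a polytope, in the spirit of [16]. The i.i.d. bound adapts the square-root likelihood and variational arguments of [17, 18]. The seasonal example combines a Kashin-type design [19] with a drift resembling the self-balancing walk [20].

## 3 Preliminaries and Problem Formulation

### 3.1 Preliminaries: coherent risk and CVaR

Let $\rho$ be a law-invariant coherent risk functional on the bounded random variables of an atomless standard probability space. The main example is
$$\operatorname{CVaR}_\alpha(Z)=\min_u\Big\{u+\frac{\mathbb E(Z-u)^+}{1-\alpha}\Big\}.$$
By Kusuoka's theorem [21, 22], $\rho$ is a supremum of mixtures of $\operatorname{CVaR}_a$ over $a\in[0,1)$. Hence $\rho\ge\mathbb E$, and $\rho$ is lower semicontinuous under convergence in law of uniformly bounded variables. It is also 1-Lipschitz in the supremum norm.

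For a distribution $\mu$ on a finite set $\Theta$, let $\rho_\mu(Z)$ be the risk of $Z(\theta)$ when $\theta\sim\mu$. By duality, there is a convex compact set $\mathcal N(\mu)\ni\mu$ of distributions $\nu\ll\mu$ such that

$$
\{\mathbb E_\nu Z:\nu\in\mathcal N(\mu)\}=[-\rho_\mu(-Z),\,\rho_\mu(Z)]\quad\text{for all }Z. \tag{2}
$$

For CVaR, $\mathcal N(\mu)=\{\nu:\nu\le\mu/(1-\alpha)\}$, and (2) holds on any measurable $\Theta$.

### 3.2 Bayesian risk MDPs

The state space is countable, and the action space and disturbance space $\Xi$ are finite. Unless stated otherwise, $|\Theta|=N\ge2$. Under model $\theta$,
$$
\xi_t\sim f(\cdot\mid s_t,a_t;\theta),\qquad s_{t+1}=g(s_t,a_t,\xi_t),
$$
and the stage cost is $\mathcal C_t=\mathcal C(s_t,a_t,\xi_t)\in[0,1]$. This covers unknown transition kernels. The *i.i.d. model* of [1] is the case in which $f$ does not depend on $(s,a)$. For $\Lambda>1$, an instance is *$\Lambda$-bounded* if $f(\xi\mid s,a;\theta)\le\Lambda f(\xi\mid s,a;\theta')$ for all arguments.

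The posterior satisfies $\mu_{t+1}(\theta)\propto\mu_t(\theta)f(\xi_t\mid s_t,a_t;\theta)$. The nested risk of a policy $\pi$ is defined by $V_T^\pi=0$ and
$$
V_t^\pi(s_t,\mu_t)=\rho_{\mu_t}\,\mathbb E_{f(\cdot\mid s_t,a_t;\theta)}\big[\mathcal C_t+V^\pi_{t+1}(s_{t+1},\mu_{t+1})\big].
$$
BR-MDP minimizes $V_0^\pi$ over $\pi$.

### 3.3 Time consistency and excess risk

Given a policy, call a law $Q$ of the disturbances *admissible* if the conditional law of each $\xi_t$ is
$$q_t=\mathbb E_{\nu_t}f(\cdot\mid s_t,a_t;\theta)$$
for some history-dependent $\nu_t\in\mathcal N(\mu_t)$. The choice $\nu_t=\mu_t$ gives the Bayesian predictive law, denoted by $p_t$. Backward induction with (2) yields

$$
V_0^\pi=\max_{Q\text{ admissible}}\ \mathbb E_Q\sum_{t<T}\mathcal C_t . \tag{3}
$$

To compare costs per stage, we use the usual bias span condition. A policy depending only on $s$ is *$B$-regular* if, for each $\theta$, there are a number $\bar c_\theta$ and a function $h_\theta$ with values in $[0,B]$ such that
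$$
\bar c_\theta+h_\theta(s)=\mathbb E_\theta[\mathcal C_t+h_\theta(s_{t+1})\mid s_t=s]
$$
at every state reachable under the policy. Its expected total cost under $\theta$ is then within $B$ of $T\bar c_\theta$. Its *excess risk* is
$$
\Delta_T=V_0^\pi/T-\sup_\theta\bar c_\theta .
$$
For a static coherent risk functional applied to the expected total cost, the corresponding excess is at most $B/T$. Anything beyond this is due to nesting. Write $D$ for the Kullback–Leibler divergence.

**Proposition 3.1.** *Let the policy be $B$-regular. Suppose that every admissible $Q$ satisfies $\mathbb E_Q\sum_{t<T}D(p_t\|q_t)\le K$, or that every admissible $Q$ satisfies $\mathbb E_Q\sum_{t<T}D(q_t\|p_t)\le K$. Then*
$$
\Delta_T\le \frac BT+(B+1)\sqrt{\frac K{2T}} .
$$

## 4 The Exact Price of Time Consistency

We first define the exponent, then show that it governs the excess risk, and finally turn to the i.i.d. model. The proofs are in Appendix B.

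### 4.1 The exponent of a risk functional

Let $\varphi(x)=x-1-\log x$. Let $\mathcal U_\Lambda$ be the set of nonconstant, positive, finitely valued random variables with $\mathbb EU=1$ and $\max U\le\Lambda\min U$. Define

$$
\lambda=\lambda(\rho,\Lambda)=\sup\Big\{\frac{\varphi(x)}{\mathbb E[U\log U]}:\ U\in\mathcal U_\Lambda,\ -\rho(-U)\le x\le\rho(U)\Big\}\in[0,\infty]. \tag{4}
$$

Here $U$ represents the normalized likelihood of one outcome. The numerator measures how far the adversary can distort the probability of that outcome, and the denominator is the information the outcome reveals. If $\rho\ne\mathbb E$, then $\rho(Z)>\mathbb EZ$ for some finitely valued $Z$, and an affine change of $Z$ shows that $\lambda>0$.

**Proposition 4.1.** *For $\rho=\operatorname{CVaR}_\alpha$ with $0<\alpha<1$, the exponent is given by (1), and*
$$\frac{\alpha}{1-\alpha}<\lambda\le\frac{\Lambda\alpha}{1-\alpha}.$$

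For $\Lambda=2$, the exponent is about $0.85$ at $\alpha=0.4$ and $23.9$ at $\alpha=0.95$. For fixed $\alpha$ it tends to infinity with $\Lambda$.

### 4.2 Matching upper and lower bounds

**Theorem 4.2.** *Suppose $\lambda<\infty$. In every $\Lambda$-bounded instance, for every prior, policy, horizon and admissible $Q$,*
$$
\mathbb E_Q\sum_{t<T}D(p_t\|q_t)\le e\lambda N^\lambda\log N .
$$
*Consequently, every $B$-regular policy satisfies*
$$
\Delta_T\le\frac BT+(B+1)\sqrt{\frac{e\lambda N^{\lambda}\log N}{2T}} .
$$

The adversary's total distortion is thus bounded independently of the horizon and the number of states. Our main result is that the power of $N$ cannot be lowered for any risk functional.

**Theorem 4.3.** *Let $0<\lambda'<\lambda$. There is $\varepsilon>0$ such that, for all large $N$, some $\Lambda$-bounded instance with $N$ models, a uniform prior, binary disturbances and a single action has the following properties.*

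1. *Its policy is $(\log N)^4$-regular, and all models have the same average cost $\bar c$.*
2. *$\Delta_T\ge\varepsilon$ for every $1\le T\le N^{\lambda'}$.*

To combine the theorems, let $T_\varepsilon(N)$ be the supremum of the horizons at which $\Delta_T\ge\varepsilon$, over all $\Lambda$-bounded instances with $N$ models and all $(\log N)^4$-regular policies. For every $\rho\neq\mathbb E$,

$$
\lim_{\varepsilon\downarrow0}\ \liminf_{N\to\infty}\frac{\log T_\varepsilon(N)}{\log N}
=\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\frac{\log T_\varepsilon(N)}{\log N}=\lambda(\rho,\Lambda).
$$

The construction divides the models into cohorts, two of which carry nearly all the posterior mass at any time. Disagreement within these cohorts lets the adversary bias the data, while gradually using up their entropy. Meanwhile, discarded models make small bets on the bias and recover nearly equal weights. The mass passes to a restored cohort before the current one is exhausted. The parameters can be chosen so that each handover fails with probability $o(N^{-\lambda'})$.

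### 4.3 Identically distributed disturbances

In the i.i.d. model, the predictions of a model cannot change over time. This leads to a much stronger bound at moderate risk levels, with no condition on likelihood ratios. Here $\Theta$ may be any measurable space, with $f$, $\bar c_\theta$ and $h_\theta$ measurable in $\theta$.

**Theorem 4.4.** *Consider the i.i.d. model with $\rho=\operatorname{CVaR}_\alpha$ and $0<\alpha\le0.41$. Suppose $d\mu_t/d\mu_0\le e^H$ for all histories of length at most $T$. Put*
$$
c=2\alpha+\frac{\alpha}{4(1-\alpha)}<1,\qquad L=H+\log\frac1{\alpha(1-\alpha)} .
$$
*Then $\mathbb E_Q\sum_{t<T}D(q_t\|p_t)\le4L^{1-c}T^c$ for every admissible $Q$. Consequently, every $B$-regular policy satisfies*
$$
\Delta_T\le\frac BT+\sqrt2\,(B+1)\Big(\frac LT\Big)^{(1-c)/2}.
$$

For a uniform prior on $N$ models, take $H=\log N$. For fixed $B$ and accuracy, a horizon of order $\log N$ then suffices. For a uniform prior on $[0,1]^d$, with log-likelihoods that are $L_0$-Lipschitz in the supremum norm, integration over a cube of side $1/T$ gives $H=d\log T+L_0$. The range of $\alpha$ includes the level $0.4$ used in the tables of [1].

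## 5 Two Planning Problems

### 5.1 A betting problem

Offer a gambler a choice at time zero: play the game of Theorem 4.3 for $T$ rounds, or pay the sure cost $\bar c+2\varepsilon/3$ in every round.

**Proposition 5.1.** *If $3(\log N)^4/\varepsilon\le T\le N^{\lambda'}$, the optimal BR-MDP policy takes the sure cost. Under every model, playing has an expected total cost that is smaller by at least $\varepsilon T/3$.*

The risk-neutral Bayesian, the static CVaR planner at any level, and the static worst-case planner all choose to play.

This failure ends at the horizon given by Theorem 4.2. Indeed, the Bayesian law is admissible, so the prior-average cost of an optimal BR-MDP policy is at most $T(\max_\theta\bar c_\theta+\Delta_T)$ for every regular comparison policy.

### 5.2 A seasonal demand problem

The instance in Theorem 4.3 stores the history in its state. At high risk levels, a periodic logistic demand model already gives an exponential horizon.

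**Theorem 5.2.** *Let $\rho=\operatorname{CVaR}_\alpha$ with $0.99\le\alpha<1$, and let $d$ be a sufficiently large power of two. There is a single-action instance with a uniform prior on $\{\pm1\}^d$ and the following properties.*

1. *The state runs through a deterministic cycle of length $n=O(d^2)$.*
2. *Given $\theta$, the demands $\xi_t\in\{0,1\}$ are independent, with means $\frac12+o(1)$. The cost is $\mathcal C_t=\xi_t$.*
3. *For every multiple $T$ of $n$ with $T\le e^{d/4000}$, every model has expected total cost exactly $T/2$, whereas*
$$V_0\ge T\Big(\frac12+\frac1{250d^3}\Big).$$

## 6 Conclusion

We have determined the exponent of the horizon at which nested Bayesian risk ceases to exceed the cost of the worst model. Every law-invariant coherent risk functional other than the mean incurs a polynomial price in the number of models. For CVaR, the bounds also suggest a remedy: choosing $\alpha=O(1/(\Lambda\log N))$ keeps $N^\lambda$ bounded.

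Our lower bounds require disturbances whose law varies with the state. For the i.i.d. model with $\alpha>0.41$, Theorem 4.2 applies, but we do not know whether a logarithmic horizon always suffices. We also do not know whether the exact exponent can be attained with few states. The lower bounds are asymptotic, and their constants have not been optimized.

## Appendix A: Nomenclature

- $N$: number of models.
- $\Lambda$: bound on one-step likelihood ratios.
- $\mu_t,\nu_t$: posterior and its adversarial reweighting.
- $p_t,q_t$: corresponding predictive laws.
- $\bar c_\theta,h_\theta,B$: average cost, bias function and bound on its span.
- $\Delta_T$: excess risk per stage.
- $\lambda$: exponent defined in (4).

Symbols introduced within a proof are local to it.

## Appendix B: Proof details

### B.1 Proof of Proposition 3.1

Put $W_t=\mathbb E_{\mu_t}h_\theta(s_t)\in[0,B]$. Bayes' rule and regularity give
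$$
\mathbb E_{p_t}[\mathcal C_t+W_{t+1}]=\mathbb E_{\mu_t}\bar c_\theta+W_t .
$$
Replacing $p_t$ by $q_t$ changes the left side by at most $(B+1)\operatorname{TV}(p_t,q_t)$. Summing over $t$,
$$
\mathbb E_Q\sum_{t<T}\mathcal C_t\le T\sup_\theta\bar c_\theta+B+(B+1)\,\mathbb E_Q\sum_{t<T}\operatorname{TV}(p_t,q_t).
$$
By the Pinsker and Cauchy–Schwarz inequalities, the last expectation is at most $\sqrt{TK/2}$. Now apply (3). ∎

### B.2 Proof of Proposition 4.1

Let $(U,x)$ be feasible in (4). Then $x=\mathbb E[WU]$ for a density $0\le W\le1/(1-\alpha)$. Define the density $W'=(1-(1-\alpha)W)/\alpha$ and put $y=\mathbb E[W'U]$. We have $(1-\alpha)x+\alpha y=1$ and $y\le\Lambda x$, so $x\ge1/z$. By Jensen's inequality,
$$
\mathbb E[U\log U]\ge k(x):=(1-\alpha)x\log x+\alpha y\log y,
$$
where $y$ is regarded as a function of $x$.

Both $\varphi$ and $k$ vanish at $1$ together with their first derivatives. Moreover,
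$$
k''(x)=\frac{1-\alpha}{\alpha xy},\qquad \frac{\varphi''(x)}{k''(x)}=\frac{\alpha y}{(1-\alpha)x},
$$
and the last expression is strictly decreasing. Applying the monotone form of l'Hôpital's rule twice on each side of $1$ shows that $\varphi/k$ is strictly decreasing, with limit $\alpha/(1-\alpha)$ at $1$. Hence $\lambda\le\varphi(1/z)/k(1/z)$.

Equality holds when $U=1/z$ with probability $1-\alpha$ and $U=\Lambda/z$ otherwise, because then $-\rho(-U)=1/z$. Evaluating the ratio gives (1). Finally, on $[1/z,1)$ the ratio $\varphi''/k''$ lies in $(\alpha/(1-\alpha),\Lambda\alpha/(1-\alpha)]$, which gives the two bounds. ∎

### B.3 Proof of Theorem 4.2

Fix a history. For each $\xi$ with $p_t(\xi)>0$, let $U_\xi(\theta)=f(\xi\mid s_t,a_t;\theta)/p_t(\xi)$. Under $\mu_t$, this variable is either identically one or belongs to $\mathcal U_\Lambda$. Also $q_t(\xi)/p_t(\xi)=\mathbb E_{\nu_t}U_\xi$. By (2) and (4),
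$$
D_t:=D(p_t\|q_t)=\sum_\xi p_t(\xi)\,\varphi\Big(\frac{q_t(\xi)}{p_t(\xi)}\Big)\le\lambda I_t,
\qquad I_t:=\sum_\xi p_t(\xi)\,\mathbb E_{\mu_t}[U_\xi\log U_\xi].
$$
This settles the case $\lambda=0$, so assume $\lambda>0$.

Let $H_t\in[0,\log N]$ be the Shannon entropy of $\mu_t$. Since $I_t$ is the mutual information between $\theta$ and $\xi_t$, we have $\mathbb E_{p_t}H_{t+1}=H_t-I_t$. Set $\beta=\lambda+1/\log N$. Jensen's inequality gives
$$
\mathbb E_{q_t}e^{-\beta H_{t+1}}
=\mathbb E_{p_t}e^{-\beta H_{t+1}+\log(q_t/p_t)}
\ge e^{-\beta H_t+\beta I_t-D_t}
\ge e^{-\beta H_t}+\frac{N^{-\beta}D_t}{\lambda\log N}.
$$
Take expectations under $Q$ and sum over $t$. As $0\le e^{-\beta H_t}\le1$ and $N^\beta=eN^\lambda$, the first claim follows. Proposition 3.1 gives the second. ∎

### B.4 Proof of Theorem 4.3

**Step 1: constants.** Choose $(U,x)$ feasible in (4) and $\beta$ with
$$\lambda'<\beta<\varphi(x)/\mathbb E[U\log U].$$
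In particular $x\ne1$. Replace $U$ by $1+(1-a)(U-1)$ and $x$ by $1+(1-2a)(x-1)$, for a small $a>0$. This preserves the displayed inequalities and makes $\max U<\Lambda\min U$. It also makes the *slack* positive, where the slack is $\rho(U)-x$ if $x>1$ and $x+\rho(-U)$ if $x<1$.

Choose $\vartheta\in(0,1)$ with $\beta\vartheta>\lambda'$. Choose $\gamma\in(0,1)$ so small that
$$J=\gamma^{-1}\log\mathbb EU^{1+\gamma}\quad\text{satisfies}\quad\beta J<\varphi(x).$$
This is possible because $J\to\mathbb E[U\log U]$ as $\gamma\downarrow0$.

Next choose $\kappa$ strictly between $1$ and $x$, and put $r=(x-1)/(\kappa-1)>0$. As $\kappa\to1$, we have $x\kappa^{-r}\to e^{-\varphi(x)}$. We may therefore require that:

- $xe^{\beta J}\kappa^{-r}<1$;
- $\Lambda|\kappa-1|$ is smaller than the slack;
- the smallest interval $I$ containing the values of $U$ and $\kappa U$ has endpoint ratio at most $\Lambda$.

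The interval $I$ contains $1$, $\kappa$ and $x$, and lies in $[1/\Lambda,\Lambda]$.

Finally, choose $\delta>0$ small. Let $\ell(\xi)$ be the log-likelihood ratio of $\operatorname{Ber}(\kappa\delta)$ to $\operatorname{Ber}(\delta)$. We require $\Lambda\delta\le1-1/\Lambda$ and

$$
\operatorname{Var}\Big(\frac{1-\sigma\delta U}{1-\sigma\delta}\Big)\le\delta^{3/2}\quad\text{for }\sigma\in\{1,\kappa\}, \tag{5}
$$

$$
\mathbb E_{\xi\sim\operatorname{Ber}(x\delta)}\exp\big(\beta(J\xi+\delta^{3/2})-r\ell(\xi)\big)\le1. \tag{6}
$$

Both hold for small $\delta$. The left side of (5) is $O(\delta^2)$, and the left side of (6) is
$$
1+\delta\big(xe^{\beta J}\kappa^{-r}-x+r(\kappa-1)\big)+o(\delta)
=1+\delta\big(xe^{\beta J}\kappa^{-r}-1\big)+o(\delta).
$$
These constants are now fixed, and $N$ is large.

**Step 2: splitting a cohort.** Let $U$ take the values $u_1,\dots,u_{k_0}$ with probabilities $b_1,\dots,b_{k_0}$. Given a probability vector $\omega$ on a finite set $G$, put $\Psi(\omega)=\sum_\theta\omega_\theta^{1+\gamma}$. Consider the nonnegative matrices $(a_{\theta i})$ with unit row sums and
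$$
\sum_\theta\omega_\theta a_{\theta i}=b_i,\qquad \sum_\theta\omega_\theta^{1+\gamma}a_{\theta i}=b_i\Psi(\omega)\qquad(1\le i\le k_0).
$$
This polytope contains $a_{\theta i}=b_i$. A vertex has at most $|G|+2k_0$ positive entries, so at most $2k_0$ of its rows are not unit vectors. Fix a vertex for each $\omega$, and set $U_\theta=\sum_ia_{\theta i}u_i$. For every convex $\psi$,

$$
\sum_\theta\omega_\theta U_\theta=1,\qquad \sum_\theta\omega_\theta^{1+\gamma}\psi(U_\theta)\le\Psi(\omega)\,\mathbb E\psi(U). \tag{7}
$$

The law of $U_\theta$ under $\omega$ is within total variation distance $2k_0\max_\theta\omega_\theta$ of the law of $U$.

**Step 3: the instance.** The state is either the binary history or an absorbing state $\partial$. At each state, model $\theta$ has a *rate* $F(\theta)\in I$, meaning that $f(1\mid s;\theta)=\delta F(\theta)$. All rates at $\partial$ equal one. By Step 1, the instance is $\Lambda$-bounded.

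Let the *weight* $w(\theta)$ be $1/N$ times the likelihood ratio of the history under $\theta$ to its likelihood under i.i.d. $\operatorname{Ber}(\delta)$. The posterior is proportional to $w$. One stage multiplies each weight by a factor in $[1/\Lambda,\Lambda]$.

Put $m=\lceil(\log N)^2\rceil$ and $M=\lfloor N/m^3\rfloor$. Choose disjoint cohorts $G_1,\dots,G_m$ of size $M$, and set $G_{k+m}=G_k$ for $k\ge1$. The remaining models form $G_0$.

Time is divided into phases $k=0,1,\dots$. In phase $k$, the cohorts $G_k$ and $G_{k+1}$ are *active*, and all other models are *idle*. At each stage, apply Step 2 to the normalized weights of each active cohort, and assign rates as follows.

- A model in $G_k$ has rate $U_\theta$.
- A model in $G_{k+1}$ has rate $\kappa U_\theta$.
- An idle model has rate $\kappa$ if it is outside $G_0$ and $w(\theta)<m^{k+1}/N$. Otherwise it has rate $1$.

Phase $k$ ends as soon as $w(G_{k+1})\ge m^{k+1}$.

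A *term* is a maximal run of phases in which a cohort is active, so it has at most two phases. The cohort's *wear* $Y$ is the sum of $J\xi_t+\delta^{3/2}$ over the elapsed stages of its term. If a stage takes the wear of an active cohort above $\vartheta\log N$, the state moves to $\partial$, even if the phase would have ended. Thus a term has at most $n_*=\delta^{-3/2}\log N+1$ stages.

The cost is $\xi_t$ if $x>1$ and $1-\xi_t$ if $x<1$. Let $\bar c$ be its mean under $\operatorname{Ber}(\delta)$.

**Step 4: idle cohorts recover.** By (7), $w(G_k)$ is constant in phase $k$, while each stage multiplies $w(G_{k+1})$ by $e^{\ell(\xi_t)}$. The stopping rule therefore gives, throughout phase $k$,

$$
m^k/2\le w(G_k)\le\Lambda m^k,\qquad w(G_{k+1})\le\Lambda m^{k+1}. \tag{8}
$$

Let $v_k(\theta)=Nw(\theta)/m^k$ at the start of phase $k$, and call $\theta$ *ready* if $v_k(\theta)\in[1,\Lambda]$. We claim that all members of $G_{k+1}$ and $G_{k+2}$ are ready at the start of every phase $k$ that is reached. At time zero every model is ready.

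Suppose the claim holds at phase $k$. Then $w(G_{k+1})$ starts in $[m^{k-3}/2,\Lambda m^{k-3}]$. The running sum $S$ of $\ell(\xi_t)$ in this phase therefore satisfies

$$
S\le\log(2\Lambda m^4)\ \text{ throughout},\qquad S\ge\log(m^4/\Lambda)\ \text{ at completion}. \tag{9}
$$

For an idle $\theta\notin G_0$ in a completed phase, there are three cases.

- If $v_k\ge m$, its weight does not change, so $v_{k+1}=v_k/m\ge1$.
- If $v_k<m$ and its weight reaches $m^{k+1}/N$, the weight then stops changing, and $\theta$ is ready at the next phase.
- Otherwise its rate is $\kappa$ throughout, so $v_km^3/\Lambda\le v_{k+1}<1$.

Hence ready idle models remain ready. For any other idle model outside $G_0$, each phase either makes it ready or reduces $|\log v|$ by at least one.

At the end of a term, each member of the cohort has
$$|\log v|\le(n_*+1)\log\Lambda+2\log m\le m-4.$$
It is therefore ready after $m-3$ idle phases. There are $m-2$ idle phases between terms, so the claim follows by induction.

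In phase $k$, an idle model either has weight at most $\Lambda m^{k+1}/N$ or retains its weight from the end of its last term. By (8), the total idle weight is at most
$$
mM\Lambda m^{k+1}/N+\sum_{i<k}\Lambda m^i\le3\Lambda m^{k-1}.
$$
The idle models thus have posterior mass at most $6\Lambda/m$.

**Step 5: a constant bias is admissible.** At the start of a term, the cohort's normalized weights are at most $\Lambda/M$, so $\Psi\le(\Lambda/M)^\gamma$.

The outcome $1$ multiplies $\omega_\theta$ by $U_\theta$. By (7), it multiplies $\Psi$ by at most $e^{\gamma J}$. For the outcome $0$, put $R=(1-\sigma\delta U)/(1-\sigma\delta)$, where $\sigma\in\{1,\kappa\}$ is the cohort's mean rate. Since $\mathbb ER=1$, (7), Jensen's inequality and (5) bound the multiplier by
$$\mathbb ER^{1+\gamma}\le(\mathbb ER^2)^\gamma\le e^{\gamma\delta^{3/2}}.$$
Before absorption, therefore,
$$
\max_\theta\omega_\theta^{1+\gamma}\le\Psi\le(\Lambda e^Y/M)^\gamma\le(\Lambda N^{\vartheta}/M)^\gamma\longrightarrow0 .
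$$

Let $\widetilde F(\theta)=U_\theta$ on active models and $\widetilde F(\theta)=1$ on idle ones. By Steps 2 and 4, the posterior law of $\widetilde F$ converges to the law of $U$, uniformly over reachable states other than $\partial$. Also $|F-\widetilde F|\le\Lambda|\kappa-1|$. Lower semicontinuity gives
$$
\rho_{\mu_t}(\pm F)\ge\rho(\pm U)-\Lambda|\kappa-1|-o(1).
$$
The mean $\mathbb E_{\mu_t}F$ lies between $1$ and $\kappa$. If $x>1$, the choice of $\kappa$ gives $\mathbb E_{\mu_t}F<x<\rho_{\mu_t}(F)$. If $x<1$, it gives $-\rho_{\mu_t}(-F)<x<\mathbb E_{\mu_t}F$. By (2), there is an admissible $Q$ with $q_t=\operatorname{Ber}(x\delta)$ until absorption.

**Step 6: absorption is slow under $Q$.** By (6), the process $\exp(\beta Y-r\sum\ell(\xi_t))$, run over one term, is a nonnegative supermartingale starting at one. By (9), the sum of $\ell(\xi_t)$ over a term never exceeds $2\log(2\Lambda m^4)$. The maximal inequality shows that a given term causes absorption with probability at most
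$$(2\Lambda m^4)^{2r}N^{-\beta\vartheta}.$$
At most $T+2$ terms start by time $T$. Since $\beta\vartheta>\lambda'$, absorption by any time $T\le N^{\lambda'}$ has probability at most $1/4$.

The conditional mean cost under $Q$ is $\bar c+\delta|x-1|$ before absorption and $\bar c$ afterwards. By (3),
$$V_0\ge T(\bar c+\varepsilon),\qquad\varepsilon=\tfrac34\delta|x-1|.$$

**Step 7: absorption is fast under every model.** Fix $\theta$. Call a phase a *test* if $\theta$ is idle in it and either belongs to $G_0$ or is ready at its start. By Step 4, any $m$ consecutive phases contain a test.

In a test phase $k$, the weight $w(\theta)$ grows by a factor of at most $\Lambda m$. By (9), completing the phase requires $w(G_{k+1})/w(\theta)$ to grow by a factor of at least $m^3/\Lambda^2\ge2$. Under model $\theta$ this ratio is a nonnegative martingale. A test is therefore completed with conditional probability at most $1/2$.

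From any reachable state, the absorption time $\tau$ thus satisfies
$$\mathbb E_\theta\tau\le(2m+1)n_*\le B/2,\qquad B=(\log N)^4.$$
The function
$$
h_\theta(s)=\frac B2+\mathbb E_\theta\Big[\sum_{t<\tau}(\mathcal C_t-\bar c)\,\Big|\,s_0=s\Big]
$$
takes values in $[0,B]$ and satisfies the regularity equation with $\bar c_\theta=\bar c$. ∎

### B.5 Proof of Theorem 4.4

Put $\nu_t'=(\mu_t-(1-\alpha)\nu_t)/\alpha$, and let $r_t$ be its predictive law. Then $\nu_t'\le\mu_t/\alpha$ and $p_t=(1-\alpha)q_t+\alpha r_t$.

We first show that numbers $q,r\ge0$ and $p=(1-\alpha)q+\alpha r$ satisfy

$$
q\log(q/p)-q+p\le\frac c2(\sqrt r-\sqrt q)^2. \tag{10}
$$

The case $q=0$ is immediate. Otherwise put $v=\sqrt{r/q}-1$ and $F(v)=\log(1+2\alpha v+\alpha v^2)$. With $y=\alpha(1+v)^2/(1-\alpha)$,
$$
F''(v)=\frac{2\alpha}{1-\alpha}\cdot\frac{1-y}{(1+y)^2}\ge-\frac{\alpha}{4(1-\alpha)} .
$$
Thus $F(v)\ge2\alpha v-\alpha v^2/(8(1-\alpha))$. The left side of (10) equals $q(2\alpha v+\alpha v^2-F(v))$, which proves (10).

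Let $Z(\theta,\theta')=\sum_\xi\sqrt{f(\xi;\theta)f(\xi;\theta')}$. Summing (10), and using concavity of the square root and $1-Z\le-\log Z$, gives

$$
D(q_t\|p_t)\le c\Big(1-\sum_\xi\sqrt{q_t(\xi)r_t(\xi)}\Big)\le c\,\mathbb E_{\nu_t\otimes\nu_t'}[-\log Z]. \tag{11}
$$

For $t\ge1$, define
$$
M_t(\theta,\theta')=\prod_{u<t}\frac{\sqrt{f(\xi_u;\theta)f(\xi_u;\theta')}}{Z(\theta,\theta')\,q_u(\xi_u)},
$$
with $M_t=0$ when $Z=0$. When $Z>0$, the normalized geometric mean of the two models is a probability distribution. Hence $\bar M_t=\mathbb E_{\mu_0\otimes\mu_0}M_t$ satisfies $\mathbb E_Q\bar M_t\le1$.

Write $w_t=d\mu_t/d\mu_0$ and $R_t=\sum_{u<t}\log(q_u(\xi_u)/p_u(\xi_u))$. For $\nu_t\otimes\nu_t'$-almost every pair,
$$
-t\log Z=\log M_t+R_t-\tfrac12\log w_t(\theta)-\tfrac12\log w_t(\theta').
$$
The Gibbs variational inequality, together with $\nu_t\le\mu_t/(1-\alpha)$ and $\nu_t'\le\mu_t/\alpha$, gives
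$$
\mathbb E_{\nu_t\otimes\nu_t'}\log M_t\le\log\bar M_t+\mathbb E_{\nu_t}\log w_t+\mathbb E_{\nu_t'}\log w_t+\log\frac1{\alpha(1-\alpha)} .
$$
The integrals of $\log w_t$ are finite because $w_t|\log w_t|$ is bounded. Since $\log w_t\le H$, we obtain
$$t\,\mathbb E_{\nu_t\otimes\nu_t'}[-\log Z]\le\log\bar M_t+R_t+L.$$

Let $K_t=\mathbb E_QR_t=\mathbb E_Q\sum_{u<t}D(q_u\|p_u)$. Taking expectations and using (11),
$$
K_{t+1}+L\le(1+c/t)(K_t+L).
$$
Each $D(q_u\|p_u)$ is at most $-\log(1-\alpha)\le0.53$. Since $L\ge\log4$, the integer $t_0=\lceil L\rceil$ satisfies $2\le t_0\le1.73L$. This proves the divergence bound for $T\le t_0$ and shows that $K_{t_0}\le L$. For $T>t_0$, the recursion gives
$$
K_T+L\le2L\Big(\frac{T}{t_0-1}\Big)^c\le4L^{1-c}T^c .
$$
Proposition 3.1 completes the proof. ∎

### B.6 Proof of Proposition 5.1

By Theorem 4.3, playing has nested risk at least $T(\bar c+\varepsilon)$, which exceeds the sure total cost $T(\bar c+2\varepsilon/3)$. By regularity, its expected cost under any model is at most $T\bar c+(\log N)^4\le T(\bar c+\varepsilon/3)$. ∎

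### B.7 Proof of Theorem 5.2

It suffices to treat $\alpha=0.99$, since the admissible set grows with $\alpha$. All asymptotic bounds below are uniform as $d\to\infty$.

**Step 1: the covariates.** There are $v_1,\dots,v_n\in\{\pm d^{-1/2}\}^d$, with $n=O(d^2)$ and $v_{2i}=-v_{2i-1}$, such that

$$
\frac1n\sum_jv_jv_j^\top=\frac{\mathrm{Id}}d,\qquad \frac1n\sum_j|v_j\cdot z|\ge\frac{0.7\|z\|}{\sqrt d}\quad\text{for all }z\in\mathbb R^d. \tag{12}
$$

To see this, let $A$ be a $d\times d$ Hadamard matrix whose columns are multiplied by independent random signs. The seminorm $u\mapsto\|Au\|_1/d$ is at most $\|u\|$. Its mean is at least $\|u\|/\sqrt2$, by the sharp Khintchine inequality $\mathbb E|\sum_i\pm u_i|\ge\|u\|/\sqrt2$ [23].

Hoeffding's inequality and a union bound over a $0.002$-net of the unit sphere show that, with positive probability, the average of $O(d)$ independent copies of this seminorm is at least $0.7$ on the whole sphere. List the rows of the corresponding matrices $A/\sqrt d$, each followed by its negative. Orthogonality gives the first identity in (12).

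**Step 2: the models.** Put $\eta=d^{-3}$ and $\zeta=2\xi-1$. At state $j$, let
$$
f(\zeta\mid j;\theta)=\frac{\exp(\zeta\eta r_\theta\,v_j\cdot\theta)}{2\cosh(\eta r_\theta\,v_j\cdot\theta)},
$$
where $r_\theta>0$ solves
$$\sum_j\log\cosh(\eta r_\theta\,v_j\cdot\theta)=n\eta^2/2.$$
Since $\sum_j(v_j\cdot\theta)^2=n$ and $|v_j\cdot\theta|\le\sqrt d$, we have $r_\theta=1+O(\eta^2d)$. Hence $\mathbb E_\theta[\zeta\mid j]/\eta=v_j\cdot\theta+o(1)$. Because the covariates come in opposite pairs, every model has expected cost $n/2$ per cycle.

**Step 3: the adversary.** At the start of a cycle, let $z=\eta\sum_u\zeta_uv_{s_u}$, summed over past stages, and put $\sigma=\|z\|/\sqrt d$. Suppose $\sigma\le0.6$.

Completed cycles contribute the same normalizing factor to every likelihood, and $z$ moves by at most $n\eta=O(1/d)$ within a cycle. Throughout the cycle, the log-posterior therefore equals $z\cdot\theta+o(1)$ up to an additive constant. So the posterior has density $1+o(1)$ with respect to the product measure with means $m_i=\tanh z_i$.

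Under that product measure, $v_j\cdot(\theta-m)$ is a sum of independent centered terms bounded by $2/\sqrt d$. Its variance $\tau^2$ satisfies
$$
1\ge\tau^2=\frac1d\sum_i\cosh^{-2}z_i\ge\frac1d\sum_ie^{-z_i^2}\ge e^{-\sigma^2}\ge e^{-0.36}.
$$
By the central limit theorem and the bounded second moments, the posterior law of $\mathbb E_\theta[\zeta\mid j]/\eta-v_j\cdot m$ is within $o(1)$, in Wasserstein-1 distance, of the centered normal law with variance $\tau^2$.

CVaR is Lipschitz in this distance. Its value at level $0.99$ on a standard normal variable exceeds $2.66$, and $2.66e^{-0.18}>2.22$. By (2), it is therefore admissible to generate the outcomes of the cycle independently, with
$$
\mathbb E_Q\zeta_j=\eta\big(v_j\cdot m-2.2\operatorname{sign}(v_j\cdot z)+0.01\big),
$$
where $\operatorname{sign}(0)=0$. By the pairing, such a cycle has expected cost $n(1/2+\eta/200)$. Let $Q$ use this rule until a cycle starts with $\sigma>0.6$, and use $\nu_t=\mu_t$ from then on.

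**Step 4: the rule lasts exponentially long.** Put $X=\|z\|^2/2$, and let $y$ be the increment of $z$ over one cycle in which the rule is used. Then $X'-X=z\cdot y+\|y\|^2/2$. Condition on the start of the cycle. By (12), independence and $z\cdot m\le\|z\|^2$,
$$
\mathbb E[z\cdot y]\le n\eta^2(\sigma^2-1.54\sigma),\qquad
\mathbb E\|y\|^2\le n\eta^2(1+o(1)),\qquad
\operatorname{Var}(z\cdot y)\le n\eta^2\sigma^2 .
$$
Also $|\mathbb E[z\cdot y]|=O(n\eta^2)$ and $\|y\|=O(1/d)$. It follows that $|X'-X|=o(1)$ and $\mathbb E(X'-X)^2\le n\eta^2$.

For $\sigma\in[0.5,0.6]$ we have $\sigma^2-1.54\sigma+\frac12\le-0.02$, so $\mathbb E(X'-X)\le-0.01\,n\eta^2$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ now gives
$$\mathbb Ee^{X'/100}\le e^{X/100}.$$
For $\sigma<0.5$ we have $e^{X'/100}\le2e^{d/800}$.

Consequently, after $k$ cycles, the process $e^{X/100}$, stopped when the rule is abandoned, has mean at most $1+2ke^{d/800}$. Abandoning the rule requires $X>0.18d$. By Markov's inequality, this happens by time $T\le e^{d/4000}$ with probability at most $3e^{-0.0003d}$. Costs are nonnegative, so (3) yields
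$$
V_0\ge T\Big(\frac12+\frac\eta{200}\Big)\big(1-3e^{-0.0003d}\big)\ge T\Big(\frac12+\frac{\eta}{250}\Big)
$$
for all large $d$. ∎
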